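# Modal Decision Trees on Time Series: Near-Linear Learning and the Price of Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modal decision tree sees a time series of length $N$ as a Kripke structure with $\Theta(N^2)$ worlds, and the known bound for finding a best split with lookahead $t$ then grows as $N^{2t+2}$. In this paper, we prove that this structure need not be built. Every fixed formula of the interval logic HS, over features that include minima, maxima, means, and quantiles, can be checked in near-linear time. Trees of bounded height can be learned in near-linear time with lookahead one. For minima and maxima, any lookahead $t\ge2$ costs only $N^{t/2+\varepsilon}$. All splits are exactly optimal. Under standard hypotheses, the exponent $t/2$ for optimizing $t$ thresholds is the best possible for even $t$, and on images no polynomial saving over the number of worlds is possible.

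**Keywords:** Modal symbolic learning · Interval temporal logic · Fine-grained complexity

## 1 Introduction

*Modal symbolic learning* extracts logical descriptions from data that do not fit into a table. Each instance is turned into a finite Kripke structure, and a classical schema, most often the *decision tree* [4], is allowed to ask modal questions about it. For time series, the worlds are intervals, the letters compare a feature of an interval with a threshold, and the language is *Halpern and Shoham's logic* (HS) [14]. The resulting rules are readable, but the translation is expensive: $N$ samples become $\Theta(N^2)$ worlds, connected by $\Theta(N^4)$ edges.

Decision trees for HS originate in [7,22]; they have been applied to audio recordings [17] and extended to images [21]. A logically complete version was given in [11]. Manzella, Pagliarini, Sciavicco, and Stan [16] proved that its learning algorithm, *ModalCART*, is polynomial for every fixed *lookahead* $t$, and showed how to optimize one threshold without enumerating its values. On time series, their bound for a single split grows as $N^{2t+2}$. Checking HS on a finite model is known to be polynomial [10], and a symbolic procedure for Boolean signals appears in [23]. When letters are determined pointwise, as under *homogeneity* [19], a fixed formula defines a regular language and can be checked in linear time. However, the known translations into automata are non-elementary, and they do not apply to means or quantiles. To the best of our knowledge, no subquadratic bound was known for such features. The search for several thresholds at once has also been studied, as *parametric identification*, for signal temporal logic [1,2].

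In this paper, we ask what learning costs in terms of the data, rather than of the Kripke structure. First, we prove that an HS formula of length $o(\log N)$ can be checked in time $N^{1+o(1)}$ for a broad family of features, and we obtain a near-linear implementation of *ModalCART* with lookahead one (Theorems 1 and 2). Second, we prove that for minima and maxima the space of $t\geq 2$ thresholds of any fixed formula breaks into only $\mathcal O(N^{t/2+\varepsilon})$ boxes of constant truth value. This reduces the exponent of learning from $2t+2$ to $t/2+\varepsilon$ (Theorem 3); enumerating all thresholds but one would give exponent $t$ even with linear-time model checking. Third, we give conditional lower bounds that match the dependence on the formula and, for even $t$, the exponent $t/2$. We also show that the saving over the number of worlds is specific to one-dimensional data (Theorems 4 and 5).

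## 2 Temporal Decision Trees

**Definition 1.** *A* temporal dataset *consists of $m$ series of length at most $N$ in $n$ real variables, each labelled with one of a fixed number of classes. In a series of length $N$, an* interval *is a pair $[x,y]$ of integers with $0\le x<y\le N$, and it contains the* samples *$x+1,\ldots,y$. A* feature *$F$, such as $\min(V)$ or $\mathrm{mean}(V)$ for a variable $V$, assigns a real number to each interval. A* letter *is a condition $F\ge v$, where $F$ is one of $s$ given features and $v\in\mathbb R$.*

Formulas of HS are generated by:

$$\varphi::=\top\mid F\ge v\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle X\rangle\varphi ,$$

and $[X]$ stands for $\neg\langle X\rangle\neg$. The formula $\langle X\rangle\psi$ holds at $[x,y]$ if $\psi$ holds at some interval of the following form:

$$\begin{array}{lll}
A:\ [y,z],\ z>y; & B:\ [x,z],\ x<z<y; & E:\ [z,y],\ x<z<y;\\
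\bar A:\ [z,x],\ z<x; & \bar B:\ [x,z],\ z>y; & \bar E:\ [z,y],\ z<x.
\end{array}$$

The other six modalities are compositions of these: $\langle L\rangle=\langle A\rangle\langle A\rangle$, $\langle D\rangle=\langle B\rangle\langle E\rangle$, $\langle O\rangle=\langle E\rangle\langle\bar B\rangle$, and their converses. A series satisfies $\varphi$ if $[0,N]$ does.

**Definition 2.** *View the argument of each modality of $\varphi$ as a Boolean combination of letters and formulas $\langle X\rangle\psi$. The* width *of $\varphi$ is the largest number of such constituents in one argument, or $2$ if that is larger. We call $\varphi$* flat *if every argument is a conjunction of constituents and negated constituents.*

For example, every chain $\langle X_1\rangle(p_1\wedge\langle X_2\rangle(p_2\wedge\cdots))$ is flat and has width $2$.

**Definition 3.** *A* template with $k$ holes *is a formula in which the thresholds of $k$ occurrences of letters are left unspecified, and can be chosen independently.*

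At each node, *ModalCART* extends the current path by at most $t$ decisions in all admissible ways. Each extension determines a *candidate* formula, which splits the instances at the node. A candidate that maximizes an information measure is retained. As in the analysis of [16], tests are of the form $\ge$ and $<$. We assume that the measure is computed from the class counts in constant time.

Let $h$ bound the length of the examined paths. We only use the following two facts, which follow from Definition 7 and the proof of Lemma 1 in [16]:

- every candidate has length $\mathcal O(h)$, and uses each decision of its path once;
- erasing the thresholds of the new letters groups the candidates at a node into $\mathcal O(h)^t s^t$ templates, each with at most $t$ holes.

Learning therefore reduces to finding the best thresholds for a template. Arithmetic operations on data values have unit cost throughout.

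## 3 Learning with Lookahead One

**Definition 4.** *A* comparison *is a condition $a(x)\le b(y)$ or $a(x)<b(y)$, where $a,b$ are arrays indexed by $0,\ldots,N$. A* staircase *is a condition of one of the forms $y\ge f(x)$, $y\le f(x)$, $x\ge g(y)$, $x\le g(y)$, for integer arrays $f,g$.*

*A feature $F$ is* comparative *if it can be evaluated on an interval in time $\mathcal O(N\log N)$ and, within the same time, each condition $F\ge v$ or $F>v$ on $[x,y]$ can be written as a comparison. It is* monotone *if it is non-decreasing, or non-increasing, under inclusion of intervals, and can be evaluated in constant time after $\mathcal O(N\log N)$ preprocessing.*

Staircases are comparisons, and both families are closed under negation. Minimum, maximum, range, and the number of local maxima are monotone features.

**Lemma 1.** *Monotone features are comparative, and their letters are staircases. Sums, durations, means, and quantiles are comparative.*

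*Proof.* For a monotone feature and a fixed $x$, the truth value of a letter changes at most once as $y$ grows. Binary search finds the place.

If $P$ is the array of prefix sums of $V$, then:

$$\mathrm{mean}(V)\ge v\iff P(x)-vx\le P(y)-vy .$$

Sums and durations are similar. Generalized means reduce to means by transforming the values and the threshold.

Finally, for $0<q\le1$, the $q$-quantile is the $\lceil q(y-x)\rceil$-th smallest value. It is at least $v$ if and only if $C(y)-C(x)<q(y-x)$, where $C(i)$ counts the samples up to $i$ that are smaller than $v$. This is a comparison. Strict tests are treated in the same way. ∎

The *profile* of a formula $\psi$ consists of four arrays. The entries $r^-(x)$ and $r^+(x)$ are the least and greatest $y$ such that $\psi$ holds at $[x,y]$. The entries $l^-(y)$ and $l^+(y)$ are the least and greatest such $x$. We put $\min\emptyset=N+1$ and $\max\emptyset=-1$. The key observation is that a modality forgets everything about its argument except the profile.

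**Lemma 2.** *For each of the six basic modalities, $\langle X\rangle\psi$ is equivalent to a single staircase, computable in time $\mathcal O(N)$ from the profile of $\psi$.*

*Proof.* At $[x,y]$ we have:

$$\begin{array}{lll}
\langle A\rangle\psi\iff r^-(y)\le N, & \langle B\rangle\psi\iff r^-(x)<y, & \langle E\rangle\psi\iff x<l^+(y),\\
\langle\bar A\rangle\psi\iff l^-(x)\le N, & \langle\bar B\rangle\psi\iff y<r^+(x), & \langle\bar E\rangle\psi\iff l^-(y)<x .
\end{array}$$

A condition on $y$ alone is the staircase $x\le g(y)$ with $g(y)\in\{-1,N\}$. A condition on $x$ alone is symmetric. ∎

Thus, comparisons do not accumulate under nesting, and it remains to pass through the Boolean connectives. We use multidimensional divide-and-conquer [3], with the binomial analysis found in [5]; range searching has been applied to database queries in a similar way [24]. Let $L=\lceil\log_2(2N+2)\rceil$.

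**Lemma 3.** *Let $\beta$ be a Boolean formula of length $\ell$ in $r$ comparisons. For all $x$, the least $y$, the greatest $y$, and the number of $y$ satisfying $\beta(x,y)$ can be found in total time $\mathcal O\big(\ell N\binom{L+r}{r}\big)$. If the comparisons are staircases, time $\mathcal O(\ell r2^rN\log N)$ also suffices. The same holds with $x$ and $y$ exchanged.*

*Proof.* By moving negations into $\beta$, we may assume that the comparisons are $a_j(x)\le b_j(y)$. A recursive call receives a set $X$ of left endpoints, a set $Y$ of right endpoints, and an index $j$. The comparisons $j+1,\ldots,r$ have known constant values on $X\times Y$. We start with all endpoints and $j=r$.

If $X$ or $Y$ is empty, we return. If $j=0$, we evaluate $\beta$; if it is true, we use $\min Y$, $\max Y$, and $|Y|$ to update every $x\in X$.

Otherwise, order the disjoint union of $X$ and $Y$ by the keys $a_j$ and $b_j$, with elements of $X$ first in case of a tie. Comparison $j$ holds exactly when $x$ precedes $y$. Linear-time selection gives a lower half $X_0\cup Y_0$ and an upper half $X_1\cup Y_1$. Comparison $j$ is true on $X_0\times Y_1$ and false on $X_1\times Y_0$, so we recurse on these products with index $j-1$. We recurse on $X_0\times Y_0$ and $X_1\times Y_1$ with index $j$. The four products partition $X\times Y$, which proves correctness.

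Each element enters one call of half the size and one call of smaller index. Starting from size at most $2^i$ and index $j$, the number $c(i,j)$ of calls containing it therefore satisfies:

$$c(i,j)\le1+c(i-1,j)+c(i,j-1),\qquad c(0,j)=c(i,0)=1 .$$

Hence $c(i,j)\le2\binom{i+j}{j}-1$. A call costs $\mathcal O(\ell)$ per element, which gives the first bound.

For staircases, sweep $x$ from $0$ to $N$. The *type* of $y$ is the current list of truth values of the conditions $x\ge g(y)$ and $x\le g(y)$. It changes at most $r$ times during the sweep. Keep the endpoints of each type in a balanced search tree with subtree sizes. For the current $x$, the other staircases divide the endpoints $y$ into at most $r+1$ ranges. For each range and each type, $\beta$ is constant, and the corresponding tree gives the required information in time $\mathcal O(\log N)$. ∎

**Theorem 1.** *A formula $\varphi$ of width $w$ can be checked on a series of length $N$ in time $\mathcal O(|\varphi|\kappa)$, where:*

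$$\kappa=\begin{cases}
N\binom{L+w+1}{w+1} & \text{for comparative features;}\\
w2^wN\log N & \text{for monotone features;}\\
N\log N & \text{for monotone features and flat }\varphi .
\end{cases}$$

*The first bound is $\mathcal O(N\log^{w+1}N)$ for fixed $w$. It is at most $2^{\mathcal O(w)}N^{1+\varepsilon}$ for every fixed $\varepsilon>0$, and it is $N^{1+o(1)}$ when $w=o(\log N)$.*

*Proof.* Expand the derived modalities, which preserves width and flatness. Replace the letters by comparisons, and process the subformulas $\langle X\rangle\psi$ from the inside out. By induction, $\psi\wedge(x<y)$ is a Boolean combination of at most $w+1$ comparisons. Lemma 3 gives the profile of $\psi$, and Lemma 2 replaces $\langle X\rangle\psi$ by one staircase. The lengths of all these Boolean combinations sum to $\mathcal O(|\varphi|)$. At the end, $\varphi$ can be evaluated at any interval in time $\mathcal O(|\varphi|)$.

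For monotone features, all comparisons are staircases. In a conjunction, staircases of the same form merge by a pointwise minimum or maximum. In the flat case we can therefore take $r\le4$.

The final estimates follow from $\binom{L+r}{r}\le(L+1)^r$ and from $\binom{L+r}{r}\le(1+\delta)^L(1+1/\delta)^r$, which holds for every $\delta>0$ by the binomial theorem. ∎

In [16], one number per instance is shown to determine the truth of all formulas that differ in a single threshold. That number is computed through a table indexed by worlds. We find it instead by random pivoting, as in slope selection [18].

**Lemma 4.** *Let $\varphi(v)$ be a template with one hole, under the assumptions of Theorem 1. After possibly negating $\varphi$, every series has a* critical value *$T\in\mathbb R\cup\{\pm\infty\}$ such that it satisfies $\varphi(v)$ if and only if $v\le T$. This value can be computed exactly in expected time $\mathcal O(|\varphi|\kappa\log N)$.*

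*Proof.* We may assume that the letter $F\ge v$ occurs under an even number of negations. Then the truth of $\varphi(v)$ is non-increasing in $v$, and it can change only immediately after a value of $F$. Thus $T$ exists, and it is infinite or a value of $F$. One check, with the letter replaced by $\neg\top$, decides whether $T=+\infty$.

If it is not, maintain $v_0\le T<v_1$, starting from $v_0=-\infty$ and $v_1=+\infty$. Call an interval *active* if its feature value lies strictly between $v_0$ and $v_1$. Together with $x<y$, this is a conjunction of three comparisons. Lemma 3 counts the active intervals for each left endpoint in time $\mathcal O(\kappa)$.

If there are none, then $T=v_0$. Otherwise, we draw a uniformly random active interval, by choosing a left endpoint proportionally to its count and scanning its right endpoints. Let $v$ be its feature value. We check $\varphi(v)$, and replace $v_0$ by $v$ if it holds, and $v_1$ by $v$ if it does not.

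With probability at least $1/2$, a round removes at least a quarter of the active intervals. There are initially $\mathcal O(N^2)$ of them, so the expected number of rounds is $\mathcal O(\log N)$. ∎

**Theorem 2.** *With comparative features and lookahead one, ModalCART can be executed exactly in expected time:*

$$\mathcal O\big(h^3sm\,(\kappa\log N+\log m)\big),$$

*where $\kappa$ is any bound of Theorem 1 that applies to all candidates. For fixed $h$, this is $smN\log^{\mathcal O(1)}(mN)$.*

*Proof.* A node has $\mathcal O(hs)$ templates, each of length $\mathcal O(h)$. Those without holes are checked directly. For each of the others, compute and sort the critical values of the instances at the node. Every split offered by the template is a cut of this order, so one scan finds the best. Each instance visits at most $h$ nodes. ∎

A dataset contains up to $nmN$ numbers. For fixed $h$ and a constant number of features per variable, learning thus costs no more than reading the data, up to logarithmic factors. With monotone features and flat candidates, the dependence on $h$ is polynomial as well.

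## 4 Learning with Arbitrary Lookahead

In this section, the features are minima and maxima of variables, and the template is fixed. We first replace each series by a small formula in the thresholds. Then, we show that such formulas shrink quadratically when the threshold space is cut.

**Definition 5.** *A* threshold formula *in integer parameters $\theta_1,\ldots,\theta_k$ is a tree of $\wedge$ and $\vee$ gates of unbounded fan-in, whose leaves are constants or* literals *$\theta_j\ge c$. Its* size *is its number of nodes. A* box *is a product of $k$ integer ranges.*

Let hole $j$ have threshold $v_j$ and variable $V$. For a sample $i$, define $P_j(i)$ to mean $V(i)\ge v_j$ if the hole occurs under an even number of negations, and $V(i)<v_j$ otherwise. Let $\theta_j$ count the distinct values of $V$ in the dataset that pass this test. After sorting these values, every $P_j(i)$ is a known literal $\theta_j\ge c$. The possible vectors $\theta$ form a box.

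**Lemma 5.** *Fix a template and $\varepsilon>0$. Its truth on a series of length $N$ is expressed by a threshold formula of constant depth and size $\mathcal O(N^{1+\varepsilon})$, which can be constructed within that time.*

*Proof.* Represent an interval by its first and last sample. The template becomes a first-order sentence about the ordered samples, with the predicates $P_j$ and one unary predicate for each fixed letter. Minima and maxima are expressed by $\forall$ and $\exists$. After negations are pushed to the atoms, no $P_j$ is negated. Call formulas of this form *positive*. Up to equivalence, there are finitely many positive sentences of each quantifier rank.

We use the following positive form of the Feferman–Vaught decomposition [12]. Cut a series into three consecutive, possibly empty, pieces, and assign each free variable to a piece. A positive formula of rank at most $q$ is then equivalent to an $\wedge,\vee$-combination of positive formulas of rank at most $q$, each evaluated within one piece. The combination does not depend on the series.

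This follows by induction on the formula. Order and equality atoms across pieces become constants. An existential quantifier is split according to the piece containing its witness; its matrix is put in disjunctive normal form, and the quantifier is moved to the conjuncts that concern that piece. Universal quantifiers are dual. No step introduces a negation.

Now consider a positive sentence $\exists z\,\psi(z)$ of rank at most $q$, and apply the decomposition to $\psi$, with $z$ in the middle piece. The statement that the middle piece contains a witness becomes a disjunction of constantly many conditions:

$$\alpha(\text{left piece})\wedge\tau(\text{middle piece})\wedge\alpha'(\text{right piece}).$$

Here $\alpha,\tau,\alpha'$ are positive sentences, $\tau$ has rank at most $q$, and $\alpha,\alpha'$ have rank at most $q-1$. If the series is cut into $b$ blocks, then $\exists z\,\psi$ is the disjunction of these statements over the $b$ choices of the middle block. Universal sentences are dual, and every positive sentence is an $\wedge,\vee$-combination of sentences of these two kinds.

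Let $S(q,i)$ bound the size obtained by this recursion for rank at most $q$ and length at most $b^i$. Then $S(0,i)$ and $S(q,0)$ are bounded by constants, and:

$$S(q,i)\le Cb\,\big(S(q,i-1)+S(q-1,i)\big),$$

where $C$ depends only on the template. For fixed $q$ and $i$, induction gives $S(q,i)=\mathcal O(b^{q+i})$ and depth $\mathcal O(q+i)$.

Take $q$ to be the rank of the original sentence, fix a positive integer $i\ge q/\varepsilon$, and put $b=\lceil N^{1/i}\rceil$. The size is $\mathcal O(N^{1+q/i})$. ∎

For unions of boxes, alternating cuts and simplifications yields the exponent $k/2$ in Klee's measure problem [8,20]. We extend that method to threshold formulas of any constant depth. The difficulty is that the cuts only eliminate the lowest gates. We overcome it by switching small subformulas between their two normal forms, in the spirit of [13], so that the lowest gates always carry almost all of a suitable weight.

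**Lemma 6.** *Fix $k\ge2$, a depth bound, and $\varepsilon>0$. Given $m$ threshold formulas of size at most $S$, a box can be partitioned into $\mathcal O(m^kS^{k/2+\varepsilon})$ boxes on each of which all the formulas are constant. The boxes and the truth values can be listed in time $\mathcal O(m^{k+1}S^{k/2+\varepsilon})$.*

*Proof.* By inserting unary gates, we may assume that every root is a gate and that $\vee$ and $\wedge$ alternate along each branch. Let $d$ be the resulting constant depth bound. Let $R$ be a large integer constant, to be chosen later, and put $K=(R^2+2)^k$.

A gate at depth $i\ge1$ has *weight* $K^i$. Roots have weight zero, and $\Phi$ is the total weight in all $m$ formulas. Initially, $\Phi=\mathcal O(mS)$. A non-root gate is *bottom* if it has no gate among its children. It is *low* if it has a gate among its children, and all such children are bottom.

*Simplifying.* Within a box, apply the following rules as long as possible, giving priority to earlier ones:

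1. Replace a literal that is constant on the box by its value, and propagate constants.
2. Merge literals on the same parameter that are children of the same gate.
3. Replace a non-root gate whose only child is a literal by that literal.
4. If a low gate has at most $R^2$ bottom children, rewrite its subformula in disjunctive normal form if its parent is $\vee$, and in conjunctive normal form otherwise. Attach the terms, or clauses, directly to the parent.

The subformula in Rule 4 has at most $R^2+1$ literals on each parameter. It is therefore a monotone function on a grid of at most $K$ cells, and it has both normal forms with at most $K$ terms or clauses. If the gate has depth $i$, the rule removes weight at least $K^i+K^{i+1}$ and adds weight at most $K\cdot K^i$.

Thus Rules 3 and 4 decrease $\Phi$, while Rules 1 and 2 delete nodes or literals and do not increase it. All rules preserve alternation and the depth bound. The process ends after a linear number of steps, and the total size is then $\mathcal O(m+\Phi)$.

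After simplification, every low gate has more than $R^2$ bottom children. Every non-root gate that is not bottom is either low or an ancestor of a low gate. Charge it to one such low gate. A low gate receives at most $d$ charges, each lighter than any one of its bottom children. Hence:

$$\text{the gates that are not bottom have total weight at most } d\Phi/R^2. \tag{1}$$

*Cutting.* For $i<j$, a *corner of type* $(i,j)$ is a pair of literals on $\theta_i$ and $\theta_j$ in the same bottom gate. It has the weight of that gate. It is *alive* in a box if neither literal is constant there. By Rule 2, the corners of each type have total weight at most $\Phi$.

Cut along $\theta_1$, then cut each resulting slab along $\theta_2$, and so on. When cutting a slab along $\theta_j$, treat each of the $k-1$ types involving $j$ as follows. Scan its alive corners in the order of their literals $\theta_j\ge c$. Cut between $c-1$ and $c$ whenever the weight accumulated since the previous cut would exceed a $1/R$ fraction of the weight being scanned. Corners lying on a cut die on both sides of it. This uses at most $R$ cuts, and divides the alive weight of the type by at least $R$ in every part.

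We obtain at most $(kR)^k$ boxes. Each type is reduced twice, so its alive weight in any of them is at most $\Phi/R^2$. A bottom gate without an alive corner has at most one non-constant literal, and it disappears by Rules 1 and 3. Together with (1), this shows that the weight after simplification in each new box satisfies:

$$\Phi'\le\Phi/\lambda,\qquad\lambda=\frac{R^2}{d+k^2}. \tag{2}$$

*Recursing.* The procedure is shown in Algorithm 1.

**Algorithm 1:** Partition of the threshold space.

```
function Partition(formulas, box):
    simplify a copy of the formulas within box
    if Φ ≤ m then
        cut box at every remaining literal
        output each part, with the truth values of the formulas
    else
        foreach part obtained by the cutting step do
            Partition(simplified formulas, part)
end
```

By (2), the recursion has depth at most $\log_\lambda S+\mathcal O(1)$. It therefore has $\mathcal O(S^\gamma)$ leaves, where:

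$$\gamma=\frac{k\log(kR)}{\log\big(R^2/(d+k^2)\big)} .$$

As $R$ grows, $\gamma$ tends to $k/2$. Fix $R$ so that $\lambda>1$ and $\gamma<k/2+\varepsilon$.

Simplifying and cutting take linear time, up to a logarithmic factor. Since $(kR)^k>\lambda$, the bounds for successive levels increase geometrically, and they sum to $\mathcal O(mS^\gamma\log(mS))$. At a leaf there are at most $2m$ gates, and hence at most $2m$ literals on each parameter. The leaf produces at most $(2m+1)^k$ boxes, each evaluated in time $\mathcal O(m)$. ∎

**Theorem 3.** *Let the features be minima and maxima, and fix $t\ge2$ and $\varepsilon>0$. For every fixed template with $t$ holes, thresholds giving a best split can be found deterministically in time $\mathcal O(m^{t+1}N^{t/2+\varepsilon})$. Consequently, for fixed $h$, ModalCART with lookahead $t$ can be executed exactly in time:*

$$\mathcal O\big(n^t\,m^{t+1}\,N^{t/2+\varepsilon}\big).$$

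*Proof.* Apply Lemma 5 to each series and Lemma 6 to the resulting formulas, both with a sufficiently small constant in place of $\varepsilon$. The list of boxes contains every split that the template can produce. Evaluate the information measure on each box, and convert a point of a best box back into thresholds.

For fixed $h$, the tree has constantly many nodes, each with $\mathcal O(n^t)$ templates. Templates with fewer than $t$ holes are given unused parameters. ∎

In particular, lookahead two is almost linear in $N$. The proof uses HS only through its first-order translation. It therefore applies equally to linear temporal logic with thresholds on the values.

## 5 Lower Bounds

We use two standard hypotheses, both for randomized algorithms on a word RAM.

- The *Strong Exponential Time Hypothesis* (SETH) implies the following for every $l\ge2$ and $\varepsilon>0$ [25]. For some constant $c$, no $\mathcal O(M^{l-\varepsilon})$-time algorithm solves *$l$-orthogonal vectors*: given $l$ sets of $M$ vectors in $\{0,1\}^{c\log M}$, can one choose a vector from each set so that every coordinate is zero in some chosen vector?
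- The *hyperclique hypothesis* [15] states that, for every $l\ge4$ and $\varepsilon>0$, cliques of size $l$ in $3$-uniform hypergraphs on $M$ vertices cannot be detected in time $\mathcal O(M^{l-\varepsilon})$.

Our reductions use only minima of integer variables. A Boolean variable $U$ also denotes the letter $\min(U)\ge1$. A sample is *blank* if all its variables are zero. We put:

$$\mathit{unit}=\neg\langle B\rangle\top,\qquad \mathit{first}(U)=\langle B\rangle(\mathit{unit}\wedge U),\qquad \mathit{last}(U)=\langle E\rangle(\mathit{unit}\wedge U).$$

**Theorem 4.** *Assume SETH, and let $\varepsilon>0$.*

1. *HS formulas cannot be checked in time $2^{o(|\varphi|)}N^{2-\varepsilon}$.*
2. *For every even $t\ge4$, there is a template with $t$ holes whose best thresholds cannot be found in time $\mathcal O(N^{t/2-\varepsilon})$, even on datasets of three series.*

*Proof.* For the first claim, list two sets of vectors, one vector per sample, between two blank samples. Let $U_1,U_2$ mark the two sets, and let $C_i$ hold coordinate $i$. The formula:

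$$\langle D\rangle\Big(\mathit{first}(U_1)\wedge\mathit{last}(U_2)\wedge\bigwedge_i\neg\big(\mathit{first}(C_i)\wedge\mathit{last}(C_i)\big)\Big)$$

holds if and only if there is an orthogonal pair. Its length is $\mathcal O(c\log M)$, and $N=2M+2$. The stated running time would be $M^{2-\varepsilon+o(1)}$ for every $c$.

For the second claim, put $l=t/2$. Our series consist of *sections*, between two blank samples. A section is a bracketed list of *blocks*, and a block is a bracketed list of *tokens*. Each bracket is a sample, and each of the four kinds of bracket has its own Boolean variable. If $U,U'$ mark the opening and closing brackets of blocks, then blocks are defined by:

$$\mathit{block}=\mathit{first}(U)\wedge\mathit{last}(U')\wedge\neg\langle D\rangle(\mathit{unit}\wedge U).$$

The formula $\mathit{section}$ is analogous. For $1\le j\le l$ and $1\le u\le M$, the token $(j,u)$ is a sample with $V_j=u$ and all other variables zero. The template is:

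$$\langle D\rangle\Big(\mathit{section}\wedge[D]\Big(\mathit{block}\to\langle D\rangle\Big(\mathit{unit}\wedge\bigvee_{j=1}^{l}\big(\min(V_j)\ge a_j\wedge\min(V_j)<b_j\big)\Big)\Big)\Big),$$

with holes $a_j,b_j$. It says that, in some section, every block contains a token selected by one of the windows $[a_j,b_j)$.

The first series has one section, with one block per coordinate. Block $i$ contains $(j,u)$ whenever the $u$-th vector of the $j$-th set is zero in coordinate $i$. The second series has, for each $j$ and each $u<M$, a section with two blocks, containing $(j,u)$ and $(j,u+1)$, respectively. It also has a section whose only block contains a blank token. The third series is blank. The first series forms one class, and the other two form the other class.

The template is always false on the third series. A perfect split must therefore make it false on the second and true on the first. It is false on the second exactly when no window contains $0$ and each window contains at most one of $1,\ldots,M$. In that case, at most one vector is selected from each set. The template then holds on the first series exactly when every coordinate is zero in a selected vector.

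A partial selection can be completed arbitrarily, so a perfect split exists if and only if the orthogonal vectors instance has a solution. Since $N=\mathcal O(M\log M)$, the claim follows. ∎

We finally turn to spatial data [21]. An instance is now a $d$-dimensional image of side $N$, and a world is a product of $d$ intervals. The logic $\mathrm{HS}^d$ has the modalities $\langle X\rangle_j$ along each axis $j$, and their compositions. The next reduction simulates first-order logic with $2d$ variables; see [6] for related lower bounds on patterns of bounded treewidth.

**Theorem 5.** *Fix $d\ge2$. Formulas of $\mathrm{HS}^d$ over minima, maxima, and means can be checked in time $\mathcal O(|\varphi|N^{2d})$. Under the hyperclique hypothesis, there is a fixed formula that cannot be checked in time $\mathcal O(N^{2d-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* For the upper bound, tabulate the letters on all worlds by dynamic programming. For a modality along one axis, compute profiles by scanning the table of its argument, and apply Lemma 2. Each step is linear in the number of worlds.

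For the lower bound, take a $3$-uniform hypergraph on $M$ vertices, and consider the universe of ordered triples of vertices. Let $\mathit{Dis}(a,b)$ mean that $a$ and $b$ together contain six distinct vertices. Let $\mathit{In}_i(z,a)$ mean that $z$ consists of three distinct vertices not forming an edge, and that its $i$-th vertex occurs in $a$. There is a clique of size $6d$ if and only if:

$$\exists a_1\cdots\exists a_{2d}\Big(\bigwedge_{p<q}\mathit{Dis}(a_p,a_q)\wedge\bigwedge_{p,q,r}\neg\exists z\big(\mathit{In}_1(z,a_p)\wedge\mathit{In}_2(z,a_q)\wedge\mathit{In}_3(z,a_r)\big)\Big),$$

where $p,q,r$ need not be distinct in the second conjunction. Since $2d\ge4$, each $z$ can be renamed to one of the $a_i$ that does not occur in its scope. Only $2d$ variables remain.

Use an image of side $N=2M^3$, in which each half of each axis lists all triples. Call a world *proper* if, on every axis, its first sample is in the lower half and its last sample is in the upper half. Proper worlds correspond bijectively to assignments of triples to the $2d$ variables. The initial world, which is the whole image, is proper.

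A Boolean variable can be read at a chosen corner of a world. We apply $\langle B\rangle_j$ or $\langle E\rangle_j$ along each axis, and require a single pixel at which the variable is true. This test fails if some side has length one. Two such tests, with variables marking the all-lower and all-upper regions, define a formula $\mathit{proper}$.

Quantification over the first sample on axis $j$ is expressed by:

$$\psi\vee\langle E\rangle_j(\mathit{proper}\wedge\psi)\vee\langle\bar E\rangle_j(\mathit{proper}\wedge\psi).$$

For the last sample, use $B$ and $\bar B$ instead.

For each of our binary relations, including equality, and each ordered pair of distinct axes, add a Boolean variable. At each pixel, it records whether the triples on those axes are related. An atom whose arguments lie on different axes is then a corner test. An atom $Q(a,b)$ whose arguments lie on the same axis is replaced by $\exists c\,(c=b\wedge Q(a,c))$, with $c$ on another axis.

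This gives a fixed formula, and the image is built in time $\mathcal O(M^{3d})$. Checking it in time $\mathcal O(N^{2d-\varepsilon})$, where we may assume $\varepsilon<1$, would detect cliques of size $6d$ in time $\mathcal O(M^{6d-3\varepsilon})$. ∎

## 6 Conclusions

The number of worlds is a poor measure of the cost of modal learning on time series. For trees of bounded height, lookahead one takes near-linear time over a broad family of features. For minima and maxima, lookahead $t\ge2$ takes time $N^{t/2+\varepsilon}$. Neither result approximates the information measure or restricts the modalities. On images, by contrast, even one fixed formula can require time essentially proportional to the number of worlds.

The lower bounds are conditional, and they concern checking a formula and optimizing a given template, rather than every possible learning strategy. The constants of Theorem 3 come from a first-order decomposition and may be non-elementary in the template, whereas those of Theorems 1 and 2 are at most singly exponential in the width. For odd $t\ge3$, the exponent of threshold optimization remains between $(t-1)/2$ and $t/2$. It also remains open whether Theorem 3 extends to means, and whether Theorem 1 extends to features such as the variance.
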